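# Worst-case settling time of dynamic threshold models for social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the duration of the transient in the threshold model of Garulli and Giannitrapani, where a single radical agent tries to mobilize a network whose thresholds evolve by averaging. The self-confidence β is a fixed positive rational number. The initial threshold τ is fixed below an explicit constant, equal to 1/3 when β = 1. The worst-case settling time over connected, undirected, unweighted graphs with at most $n$ agents is shown to depend on the arithmetic nature of τ. It is $\Theta(n^3\log n)$ for almost every such τ, and $n^{\Theta(n^2)}$ for every rational one. The latter lower bound comes from two networks which differ by an exchange of two edges and display identical actions for $n^{\Omega(n^2)}$ steps. In one of them all the agents eventually become active, while in the other only a vanishing fraction ever does.

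## I. Introduction

A collective action may stay confined to a small group for a long time and then spread to the whole population. For any model of such phenomena, it is important to know how long a network must be observed before its activity pattern can be regarded as final.

For threshold models [1] with constant thresholds, the answer is classical. On an undirected, unweighted graph with $n$ agents, the actions reach an orbit of period one or two within $O(n^2)$ steps [2]–[4], and nearly quadratic examples are known [5]. Exponential transients occur with weighted or directed edges [6], [7], but they cannot exceed the number $2^n$ of activity patterns. The DeGroot model [8] is also fast on undirected, unweighted graphs, where its relaxation time is $O(n^3)$ [9].

The two mechanisms were coupled in [10], [11], where the thresholds follow the DeGroot model. Garulli and Giannitrapani [12] added a self-confidence parameter β. For one radical agent among ordinary agents with initial threshold τ, they determined the limiting actions on complete, star and ring graphs. They noticed that on a fixed graph the transient can be made arbitrarily long by varying β and τ. They also found singular parameter values, at which the limiting threshold equals an activity level.

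In this paper the parameters are fixed, with β rational, and the graph is allowed to vary. The initial threshold is taken below a constant $\tau_0$. For β ≥ 1, this is the range in which [12] obtains full mobilization of arbitrarily large rings. If τ is irrational and not a Liouville number, the worst-case settling time turns out to be $\Theta(n^3\log n)$, in line with the behavior of the two component models.

The main contribution is that, for *every* rational $\tau<\tau_0$, the worst-case settling time is $n^{\Theta(n^2)}$. In the example which gives the lower bound, the thresholds approach consensus at a rate independent of $n$. The actions soon freeze, with at most $n^\varepsilon$ active agents. They stay frozen for $n^{\Omega(n^2)}$ steps, and afterwards the whole network becomes active. The results hold for both decision mechanisms of [12], and hence for the model of [11]. To the best of our knowledge, no superpolynomial lower bound was known for these models with fixed parameters.

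Several earlier ideas are used. The role of the leading nontrivial eigenvectors in determining the sign of the disagreement is discussed in [13]. Extremely long transients caused by cancellations between modes appear in Chazelle's work on flocking [14], where the graph changes with time. The upper bounds combine the energy function of [3] with the discriminant argument of Mahler [15]. The lower bound evaluates a zero of high order at an exponentially close point. This idea is due to Mignotte [16], and was applied to nonsymmetric integer matrices in [17]. Here it must be realized by the two leading nontrivial modes of an undirected graph, and then converted into a cascade. One step is in the spirit of Hall's theorem on sums of continued fractions [18].

Section II states the problem, and Section III gives upper bounds for all graphs. Sections IV and V give the matching lower bounds, on a barbell graph and on a three-branch graph. Section VI contains final remarks.

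## II. Problem formulation

Let $\mathcal G$ be a connected simple graph with $n\ge2$ agents, adjacency matrix $A$ and degrees $d_i$. Throughout the paper, $\beta=b/q>0$ is a rational number in lowest terms. Set

$$D_i=d_i+\beta,\quad D=\operatorname{diag}(D_i),\quad W=A+\beta I,\quad F=D^{-1}W .$$

The *volume* of a set of agents is the sum of their $D_i$, and $V$ is the volume of the whole graph. The thresholds $\theta_i$, activity levels $p_i$ and actions $a_i\in\{0,1\}$ of [12] obey, for $t\ge1$,

$$\theta(t)=F\theta(t-1),\qquad p_i(t)=\frac{\gamma a_i(t-1)+\sum_{j\sim i}a_j(t-1)}{d_i+\gamma},\qquad a_i(t)=1\iff p_i(t)\ge\theta_i(t). \tag{1}$$

Here $\gamma=\beta$ in the Weighted Activity Level (WAL) setting, and $\gamma=1$ in the Uniform Activity Level (UAL) setting. All statements below cover both. Agent 1 is the radical, so that $a(0)=e_1$ and $\theta(0)=\tau(\mathbf 1-e_1)$, with $0<\tau<1$.

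The *settling time* $T(\mathcal G)$ is the least $t$ such that $a(s+2)=a(s)$ for all $s\ge t$. This definition accommodates the oscillations found in [12]. The problem is to estimate

$$T_n=\max\{T(\mathcal G):\ \mathcal G\text{ connected, with at most }n\text{ agents}\}$$

for fixed β and τ. Implicit constants may depend on these two parameters. The lower bounds require

$$\tau<\tau_0:=\frac{\min\{1,\gamma\}}{\gamma+2}.$$

Notice that $\tau_0\le1/3$, with equality in the UAL setting and for β = 1.

The number τ is called *Diophantine* if there are $c,C>0$ such that $|\tau-x|\ge cs^{-C}$ for every rational $x$ with denominator $s$. Almost all real numbers are Diophantine, and so are all irrational algebraic numbers.

Some standard facts will be needed. Let $u(t)=F^te_1$, so that $\theta(t)=\tau(\mathbf 1-u(t))$. Since $F$ is stochastic,

$$0<\tau\big(1-\max_jF_{j1}\big)\le\theta_i(t)\le\tau,\qquad t\ge1. \tag{2}$$

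The matrix $F$ is self-adjoint for $\langle f,g\rangle=f^\top Dg$, and $\|\cdot\|$ denotes the corresponding norm. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be its eigenvalues, with orthonormal eigenvectors $\varphi_j$. With $\pi=D_1/V$, one has

$$u_i(t)-\pi=D_1\sum_{j\ge2}\lambda_j^t\varphi_j(i)\varphi_j(1),\qquad \sum_j|\varphi_j(i)\varphi_j(1)|\le1. \tag{3}$$

Moreover,

$$\langle f,(I-F)f\rangle=\sum_{\text{edges }ij}(f_i-f_j)^2,\qquad \lambda_2\le1-\frac1{nV},\qquad\lambda_n\ge-1+\frac{2\beta}{n+\beta}. \tag{4}$$

The bound on $\lambda_2$ follows from the Cauchy–Schwarz inequality, along a path from an entry of $\varphi_2$ of modulus at least $V^{-1/2}$ to an entry of opposite sign. The bound on $\lambda_n$ follows from Gershgorin's theorem. In particular, all thresholds converge to $\theta_\infty=\tau(1-\pi)$.

## III. General graph

Say that the thresholds are *settled from time* $t_0\ge1$ if the following holds: for every agent $i$ and every possible value $y$ of $p_i$, the validity of $y\ge\theta_i(t)$ for $t\ge t_0$ depends only on the parity of $t$. The first lemma is the classical energy argument of [2], [3].

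**Lemma 1.** *If the thresholds are settled from time $t_0$, then $T(\mathcal G)\le t_0+O(n^2)$.*

*Proof.* The matrix $M=q(A+\gamma I)$ is symmetric and has integer entries. For $t\ge t_0$, agent $i$ is active if and only if $(Ma(t-1))_i>c_i(t)$, for suitable $c_i(t)\in\mathbb Z+\frac12$ of size $O(n)$ with $c(t+2)=c(t)$. Define

$$E(t)=c(t+1)^\top a(t+1)+c(t)^\top a(t)-a(t+1)^\top Ma(t).$$

Then $|E(t)|=O(n^2)$, and

$$E(t+1)-E(t)=-\big(a(t+2)-a(t)\big)^\top\big(Ma(t+1)-c(t+2)\big).$$

This is at most $-1/2$ unless $a(t+2)=a(t)$. Hence the latter equality occurs within $O(n^2)$ steps. It then persists, because the update rule has period two. ∎

**Lemma 2.** *If τ is rational, the thresholds are settled from a time $t_0\le n^{(2+o(1))n^2}$.*

*Proof.* Let $\Lambda=\prod_i(qD_i)\le n^{(1+o(1))n}$, and let $1=\nu_1>\dots>\nu_J\ge0$ be the distinct eigenvalues of $F^2$. One has

$$\Lambda^2\det(x^2I-F^2)=\det(xqD-qW)\det(xqD+qW)\in\mathbb Z[x].$$

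By Gauss's lemma, $P(x)=\Lambda^2\prod_j(x-\nu_j)$ has integer coefficients. Its discriminant is a nonzero integer, and hence

$$\prod_{j<l}(\nu_j-\nu_l)\ge\Lambda^{-2n}. \tag{5}$$

All factors are at most 1, so every subproduct satisfies the same bound.

Fix $i$, $y$ and $s_0\in\{0,1\}$, and write $z(s)=\theta_i(2s+s_0)-y=\sum_jc_j\nu_j^s$, with $0^0=1$. Polynomial division gives $P(x)/(x-\nu_j)=\sum_{s<J}P_s(\nu_j)x^s$, where the $P_s\in\mathbb Z[x]$ have degree less than $J$ and do not depend on $j$. Therefore

$$\omega_j:=\sum_{s<J}P_s(\nu_j)z(s)=c_j\Lambda^2\prod_{l\ne j}(\nu_j-\nu_l).$$

Since $|z(s)|\le1$, one has $|\omega_j|\le2^n\Lambda^2$.

The rationals $z(0),\dots,z(J-1)$ have a common denominator $n^{O(n^2)}$, and each $\Lambda^2\nu_j$ is an algebraic integer. Thus, for a positive integer $L\le n^{O(n^2)}$, the numbers $L\omega_j$ are algebraic integers, and they form a set closed under conjugation. Taking norms shows that $\omega_j=0$ or $|\omega_j|\ge n^{-O(n^3)}$. By (5), every nonzero $c_j$ then satisfies $\big|\log|c_j|\big|=O(n^3\log n)$.

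If $c_j\nu_j=0$ for all $j$, then $z(s)=0$ for $s\ge1$. Otherwise let $j$ be the first index with $c_j\neq0$. By (5), $\nu_l/\nu_j\le1-\Lambda^{-2n}$ for $l>j$. Hence $z(s)$ has the sign of $c_j$ after $O(\Lambda^{2n}n^3\log n)$ steps. ∎

**Theorem 1.** *Let β > 0 be rational and $0<\tau<1$.*

*i) If τ is rational, then $T_n\le n^{(2+o(1))n^2}$.*

*ii) If τ is Diophantine, then $T_n=O(n^3\log n)$.*

*Proof.* i) Combine Lemmas 1 and 2.

ii) One has $\pi\le1/2$. For every activity level $y$, the rational number $y/(1-\pi)$ has denominator $O(n^3)$. Hence $|\theta_\infty-y|\ge n^{-O(1)}$. By (3) and (4), $|\theta_i(t)-\theta_\infty|$ is smaller than this after $O(n^3\log n)$ steps, and Lemma 1 applies. ∎

**Remark 1.** The proof of item ii) also works for rational τ, on any graph in which $\theta_\infty$ is not a possible activity level. A longer transient therefore requires the kind of singular condition met in [12, Theorems 2 and 4].

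## IV. Barbell graph

Let $0<\tau<\tau_0$ be any real number, and let $m$ be large. Choose an integer $k$ such that

$$\sigma:=\tau d-(k+\gamma)\in[1,2],\qquad\text{where } d=m+k+\gamma=(1+o(1))\frac{m}{1-\tau}.$$

This is possible because increasing $k$ by one lowers σ by $1-\tau$. Set $\pi^*=\sigma/(\tau d)$.

The radical is adjacent to $k$ leaves and to a set $X$ of $m$ agents. The set $X$ is completely joined to a set $Y$ of $\lfloor\tau m/(10+5\gamma)\rfloor$ agents. All these agents form the left part, whose volume is denoted by $V_L$. A path with $m$ edges joins one agent of $Y$ to the center of a star with $m$ agents, which is the right part.

For large $m$, the number $D_1/\pi^*$ lies between $\tau m^2/2$ and $3m^2/4$. Add edges inside the right part until $V$ first exceeds this number. The resulting graph has at most $5m$ agents, both parts have volume $\Theta(m^2)$, and

$$0<\pi^*-\pi=O(m^{-3}),\qquad V_L\le V/(2+\gamma). \tag{6}$$

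**Lemma 3.** *There is a constant $C$ such that, uniformly for $t\ge m^2$,*

$$u_1(t)-\pi\ge(1+\gamma-o(1))\,\pi\,(1-Cm^{-3})^t-e^{-\Omega(m)} .$$

*Proof.* Consider the function equal to 1 on the left part, equal to 0 on the right part, and linear on the path. Using it as a test function in (4), after subtracting its mean, gives $1-\lambda_2=O(m^{-3})$.

Both parts have bounded diameter. By (4), $\varphi_2$ varies by $O(m^{-3/2})$ inside each part, and it is $O(1/m)$ everywhere. Let $x=\varphi_2(1)$, and let $x'$ be a value of $\varphi_2$ on the right part. Orthogonality to $\mathbf 1$ and normalization give

$$V_Lx+(V-V_L)x'=O(m^{1/2}),\qquad V_Lx^2+(V-V_L)x'^2=1+o(1).$$

Thus $x^2=(1+o(1))(1/V_L-1/V)\ge(1+\gamma-o(1))/V$. In (3) with $i=1$, the other nonnegative eigenvalues give nonnegative terms. By (4), the negative ones contribute at most $e^{-\Omega(m)}$ in modulus. ∎

**Theorem 2.** *For rational β > 0 and every $0<\tau<\tau_0$, one has $T_n=\Omega(n^3\log n)$.*

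*Proof.* The $k$ leaves are active at all times $t\ge1$, since $\min\{1,\gamma\}/(1+\gamma)>\tau$. By (2), the thresholds are bounded below by a positive constant for $t\geq1$. The radical contributes only $O(1/m)$ to the activity levels in $X$. Hence no agent other than the radical and its leaves is ever active.

It follows that, at a time $t\ge2$, an active radical stays active if and only if $u_1(t)\ge\pi^*$. The radical is active, regardless of its previous action, if $u_1(t)\ge(1+\gamma)\pi^*$.

By Lemma 3 and (6), the second condition holds at $t=m^2$. The first holds for $m^2\le t\le cm^3\log m$, if $c>0$ is small enough. Since $u_1(t)\to\pi<\pi^*$, the radical is inactive at all large times. Therefore $T(\mathcal G)=\Omega(m^3\log m)$. ∎

## V. Three-branch graph

In this section $\tau\in(0,\tau_0)$ is rational and $0<\varepsilon\le1$ is fixed. Let $m\to\infty$ and $N=\lfloor m^{\varepsilon/10}\rfloor$.

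The network consists of three copies of a *branch*, attached in the same way to a set of *shared* agents. This symmetry gives $F$ a double eigenvalue λ. Exchanging two edges in the third branch splits it into $\lambda<\tilde\lambda$, with a difference $m^{-\Omega(m^2)}$. At one agent of the second branch, $u(t)-\pi$ is then nearly proportional to $-\frac12\lambda^t+\frac16\tilde\lambda^t$. The graph is designed so that this agent starts a cascade when $u(t)-\pi$ changes sign.

The following terminology is used.

- A *channel of width $w$* between two agents is a set of $w$ new agents of degree two, called *relays*, each adjacent to both.
- The shared agents include a set $\mathcal Z$ of $m$ pairwise nonadjacent agents, a *gate* $g$, and *hubs* $h_1,\dots,h_N$.
- When the degree of an agent is prescribed, the missing edges go to $\mathcal Z$. They are called *anchors*, and their endpoints in $\mathcal Z$ are chosen at the end.

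Fix an integer $\nu\geq1$ with $\nu/(3\nu+6)>\tau$, and set

$$\delta=\frac1{14+\beta+\nu},\qquad\rho=(1-\delta^4)^{1/4}.$$

Then fix an integer $\ell\ge\beta+3$ such that

$$x_0:=\frac{\ell+\beta}{\ell+\beta+1}>\rho .$$

In particular $x_0>0.9$. Define $\chi_x(d)=x(d+\beta)-\beta$. One has $\chi_{x_0}(\ell+1)=\ell$ and $\chi_{x_0}(2)\ge1$.

### A. Construction of the branch

Let $F_H$, $D_H$ and $W_H$ be the principal submatrices indexed by the branch $H$. They depend only on the edges inside $H$ and on the total degrees of its agents. Let $\lambda(H)$ be the spectral radius of $F_H$, and let

$$B=x_0D_H-W_H.$$

The matrix $B$ has diagonal entries $\chi_{x_0}(d_i)$. It is positive definite if and only if $\lambda(H)<x_0$. The branch is built in five steps, and all the relays created in these steps belong to it.

**Step 1: the ladder.** Take layers $\mathcal L_0,\dots,\mathcal L_J$ with $|\mathcal L_j|=\lceil(6/5)^jN\rceil$, where $J$ is the first index such that $K:=|\mathcal L_J|\ge\sqrt m\,N^3$. They are connected as follows.

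- Consecutive layers are completely joined, and $\mathcal C:=\mathcal L_J$ is a clique.
- For $j\le J-2$, each agent of $\mathcal L_j$ is joined to $\lfloor|\mathcal L_j|/3\rfloor$ agents of $\mathcal C$.
- Each agent of $\mathcal L_0$ has a channel of width $N$ to $g$.
- Each agent of $\mathcal Z$ is joined to $N^5$ agents of $\mathcal C$. These edges are spread evenly, so that each agent of $\mathcal C$ receives $\Theta(\sqrt m\,N^2)$ of them.

The ladder has $(6+o(1))K$ agents.

**Step 2: the filter.** Take agents $y_0^\pm,\dots,y_m^\pm,s_1^\pm,s_2^\pm$, all of degree $N$. They are connected as follows.

- For $1\le j\le m$ and each sign, $y_{j-1}^\pm$ is adjacent to $y_j^\pm$.
- For $1\le j\le m$ and each sign, there are ℓ new agents of degree $\ell+1$, called *connectors*, adjacent to $y_{j-1}^\pm$ and $y_j^\mp$.
- The agent $y_m^\pm$ is adjacent to $s_1^\pm$ and $s_2^\pm$. The edges $s_1^+s_2^-$ and $s_1^-s_2^+$ are present.
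- The agent $y_0^+$ is adjacent to one agent $y_*\in\mathcal C$.

**Step 3: coarse tuning.** Add edges between $\mathcal C$ and $\mathcal Z$ one at a time, with no agent of $\mathcal C$ exceeding $\lfloor K/2\rfloor$ neighbors in $\mathcal Z$. Stop as soon as $\lambda(H)<x_0$, and let $o\in\mathcal C$ be the endpoint of the last edge. From now on, σ denotes the Schur complement of $B$ at $o$. For positive definite $B$,

$$\sigma=\min\{f^\top Bf:\ f(o)=1\}. \tag{7}$$

**Lemma 4.** *Step 3 stops after at least one addition, and at that point $0<\sigma\le x_0$.*

*Proof.* Initially $O(mN^5)$ edges leave the ladder, whose volume is $\Theta(mN^6)$. The Rayleigh quotient of its indicator gives $\lambda(H)\ge1-O(1/N)>x_0$.

Suppose that all the allowed edges have been added, and consider the random walk with transition matrix $F$. From $\mathcal C$, from the filter and from the relays, it leaves $H$ in one step with probability at least δ. From the other layers it enters $\mathcal C$ with probability at least δ. Hence $\lambda(H)\le(1-\delta^2)^{1/2}\le\rho<x_0$, so the procedure stops.

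When it stops, $B$ is positive definite and $B-x_0e_oe_o^\top$ is not. This gives the bounds on σ. ∎

Let $V_0=\Theta(mN^6)$ be six times the number of edges which now lie inside the ladder or between $\mathcal C$ and $\mathcal Z$. The next lemma provides the singular condition required by Remark 1.

**Lemma 5.** *There are integers $k,d_v=\Theta(N^7)$ and $d_r=\Theta(m/N)$, and a number $V^*\in2\mathbb Z+\beta\mathbb Z$, such that $V^*=V_0+mN^4+O(N^7)$ and*

$$\frac k{d_v+\gamma}=\tau\Big(1-\frac{d_r+\beta}{V^*}\Big). \tag{8}$$

*Proof.* Write $\tau=\tau_1/\tau_2$ with positive integers $\tau_1,\tau_2$, and take $d_v=qN^7$. Then $d_v+\gamma=P/q_0$, where $q_0\in\{1,q\}$ and the integer $P$ is coprime to $q$. Write

$$P=\tau_2qq_0k_0+P_0,\qquad 1\le P_0\le\tau_2qq_0,$$

and set $k=\tau_1qk_0$. The left side of (8) equals $\tau(1-P_0/P)$. Thus (8) holds with $V^*=(qd_r+b)P/(qP_0)$.

One has $2\mathbb Z+\beta\mathbb Z=q^{-1}\gcd(2,b)\mathbb Z$. It is therefore enough that $P_0\gcd(2,b)$ divide $qd_r+b$. This modulus is bounded and coprime to $q$. Hence suitable values of $d_r$ exist, and they make $V^*$ run over an arithmetic progression with step $O(N^7)$. Choose the term nearest to $V_0+mN^4$. ∎

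**Step 4: source and trigger.** Add a *source* $r$ of degree $d_r$ and a *trigger* $v$ of degree $d_v$, both adjacent to $o$. The source has a channel of width $\nu k$ to $h_1$. The trigger has a channel of width $k$ to $h_N$, and one of width $3N^2$ to $g$.

Fewer than half of the neighbors of $r$ or $v$ are relays, and $\chi_{x_0}(2)\ge1$. So the diagonal entries of $B$ at $r$ and $v$ still tend to infinity after the relays are eliminated. The two new edges raise the entry at $o$ by $2x_0$. Therefore $B$ remains positive definite and σ increases by $2x_0-o(1)$. Now $1\le\sigma\le3$.

**Step 5: fine tuning.** Attach to $o$ the paths provided by the next lemma. Every new edge at $o$ replaces an edge from $o$ to $\mathcal Z$, so the degree of $o$ does not change.

**Lemma 6.** *One can attach $O(N^2)$ paths to $o$ so that*

$$0<x_0-\lambda(H)\le N^{-2m}.$$

*The paths have $O(m)$ agents in total. Their degrees lie between $\Omega(N^2)$ and $O(N^4)$, and sum to $O(mN^3)$.*

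*Proof.* A single agent of degree $2N^2$ attached to $o$ lowers σ by $1/\chi_{x_0}(2N^2)$, which lies in $[N^{-2}/2,N^{-2}]$. Attach $O(N^2)$ such agents, until σ takes a value $\sigma_0\in[N^{-2},2N^{-2}]$.

Next add agents $w_1,\dots,w_m$, forming three interleaved paths. The agents $w_1,w_2,w_3$ are adjacent to $o$, and $w_j$ is adjacent to $w_{j-3}$ for $j\ge4$. The leading principal minors of the three corresponding tridiagonal blocks of $B$ satisfy

$$Q_j=\chi_{x_0}(d_{w_j})\,Q_{j-3}-Q_{j-6},$$

with $Q_j=1$ for $-2\le j\le0$ and $Q_j=0$ for $j<-2$. By the formula for the difference of consecutive convergents of a continued fraction, adding $w_j$ changes the Schur complement to

$$\sigma_j=\sigma_{j-1}-\frac1{Q_{j-3}Q_j}.$$

Let $\omega_j=1/(Q_{j-2}N^{j+2})$. We choose the degrees inductively so that, for $j\ge1$,

$$\omega_j\le\sigma_j\le2\omega_j,\qquad \tfrac12N^{j+1}\le Q_j\le2N^{j+1}. \tag{9}$$

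The first condition already holds for $j=0$. At step $j$, the number $\omega_j$ is known and satisfies $\omega_j\le\omega_{j-1}/N$. Hence

$$Q^*:=\frac1{Q_{j-3}(\sigma_{j-1}-\omega_j)}\in\Big[\frac{N^{j+1}}2,\ \frac{N^{j+1}}{1-1/N}\Big].$$

Take the least $d_{w_j}$ for which $Q_j\ge Q^*$. Then $Q_j\le Q^*+Q_{j-3}\le2N^{j+1}$, and

$$0\le\sigma_j-\omega_j=\frac{Q_j-Q^*}{Q_{j-3}Q_jQ^*}\le4N^{-2j-2}\le\tfrac12N^{-2j-1}\le\omega_j .$$

This proves (9). By the recurrence, the degrees of $w_1,w_2,w_3$ have order $N^2,N^3,N^4$, and all the later ones have order $N^3$.

All the $Q_j$ and $\sigma_m$ are positive, so $B$ is positive definite. The minimizer $f$ in (7) satisfies $f^\top D_Hf\ge1$. Its Rayleigh quotient gives $x_0-\lambda(H)\le\sigma_m\le4N^{-2m-1}$. ∎

The branch is now complete, and it is connected. Let $\lambda=\lambda(H)$, and let ψ be the positive eigenvector of $F_H$ with $\psi^\top D_H\psi=1$. The filter is designed so that its straight and crossed connections cancel exactly at $x_0$. Since λ is very close to $x_0$, each stage transmits only a tiny part of the difference between its two sides.

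**Lemma 7.** *The differences $\psi(s_1^+)-\psi(s_1^-)$ and $\psi(s_2^+)-\psi(s_2^-)$ have a common value η, with*

$$\eta\ne0,\qquad|\eta|=o(N^{-m^2}).$$

*Moreover, $\psi(r)\psi(v)\ge m^{-O(1)}$.*

*Proof.* Set $X=\chi_\lambda(N)$, $\mu=\ell/\chi_\lambda(\ell+1)$ and $\kappa=1-\mu$. Since $\chi_{x_0}(\ell+1)=\ell$, Lemma 6 gives $0<|\kappa|=O(N^{-2m})$.

Let $\Delta_j=\psi(y_j^+)-\psi(y_j^-)$ and $\eta_i=\psi(s_i^+)-\psi(s_i^-)$. Eliminate the connectors from $\lambda D_H\psi=W_H\psi$, and subtract the equations for the two signs. This gives

$$\begin{aligned}
(X-\mu)\Delta_0&=\kappa\Delta_1+\psi(y_*),\\
(X-2\mu)\Delta_j&=\kappa(\Delta_{j-1}+\Delta_{j+1}),\qquad 0<j<m,\\
(X-\mu)\Delta_m&=\kappa\Delta_{m-1}+\eta_1+\eta_2,\\
X\eta_1&=\Delta_m-\eta_2,\qquad X\eta_2=\Delta_m-\eta_1 .
\end{aligned}$$

The last line yields $\eta_1=\eta_2=\Delta_m/(X+1)$. Since $X\to\infty$ and $\mu\to1$, backward substitution gives $\Delta_j=\kappa\Delta_{j-1}/X_j$ for $j\geq 1$, and $\Delta_0=\psi(y_*)/X_0$, with all $X_j\ge1$. As $0<\psi(y_*)\le1$, one gets $0<|\eta|\le|\kappa|^m=o(N^{-m^2})$.

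At an agent where ψ is maximal, the row sum of $F_H$ is at least $\lambda>1/2$. This excludes the agents of Steps 2 and 5. All the other agents are within distance three of $o$. The maximum of ψ is at least $m^{-O(1)}$ by normalization, and $\psi(i)\ge\psi(j)/D_i$ for adjacent $i,j\in H$. The last claim follows. ∎

### B. Threshold evolution

Take three copies $H_1,H_2,H_3$ of the branch, and denote the copies of $r,v,o$ by $r_i,v_i,o_i$. The radical is $r_1$. Join consecutive hubs by channels of width $3k$, whose relays are shared, and give each hub $3k$ anchors. The gate is adjacent to $12N^2$ relays. Give it degree $\lceil5N^2/\tau\rceil$.

The volume is now $V_0+o(mN^4)$. It falls short of $V^*$ by an amount $R=(1+o(1))mN^4$ belonging to $2\mathbb Z+\beta\mathbb Z$. Choose an integer $m'\in[m,m+2q)$ with $R-\beta m'\in2\mathbb Z$. Add $m'$ shared *padding* agents, and distribute $(R-\beta m')/2$ anchors evenly among them.

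Finally, assign the endpoints of the anchors agent by agent, going through $\mathcal Z$ cyclically. The three copies of a branch agent receive the same endpoints. No agent needs more than $m$ anchors, so the graph is simple. Each agent of $\mathcal Z$ receives $O(N^4)$ anchors, and has at least $N^5-1$ neighbors in each clique.

Call this graph $\mathcal G_0$. Let $\mathcal G_1$ be obtained from it by replacing, in $H_3$ only, the edges $s_1^+s_2^-$ and $s_1^-s_2^+$ with $s_1^+s_2^+$ and $s_1^-s_2^-$. Both graphs are connected, have $n=\Theta(m)$ agents with the same degrees, and have volume $V^*$. By (8),

$$\theta_\infty=\frac k{d_v+\gamma}. \tag{10}$$

**Lemma 8.** *In both graphs, all eigenvalues of $F$ are at least $-\rho$, and at most three exceed ρ.*

*Proof.* Let $\mathcal C_i$ be the clique of $H_i$, and set

$$\hat F=F-D^{-1}\sum_{i=1}^3\mathbf 1_{\mathcal C_i}\mathbf 1_{\mathcal C_i}^\top .$$

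Outside the cliques, the rows of the entrywise absolute value $|\hat F|$ coincide with those of $F$. At a clique agent $j$, the row sum is at most $1-(K-2)/D_j\le1-\delta$, because $D_j\le(6.5+o(1))K$.

For the random walk $F$, each of the following moves has probability at least δ:

- from a relay to a hub or to the gate;
- from an agent with anchors to $\mathcal Z$;
- from $\mathcal Z$, or from a layer $\mathcal L_j$ with $j<J$, to the union of the cliques.

These cases cover all agents outside the cliques. So the walk meets a clique within three steps with probability at least $\delta^3$. Hence the row sums of $|\hat F|^4$ are at most $1-\delta^4$, and the spectrum of $\hat F$ lies in $[-\rho,\rho]$. The difference $F-\hat F$ is self-adjoint, positive semidefinite and of rank three. The min–max principle concludes the proof. ∎

**Lemma 9.** *There is a number $\tilde\lambda$ with $0<\tilde\lambda-\lambda=o(N^{-m^2})$ for which the following holds. Let $\Gamma(t)=1$ in $\mathcal G_0$ and $\Gamma(t)=(\tilde\lambda/\lambda)^t$ in $\mathcal G_1$. Then, uniformly for $t\ge N$, all thresholds equal $\tau-o(1)$, and*

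$$\frac{u_{v_i}(t)-\pi}{(d_r+\beta)\psi(r)\psi(v)\lambda^t}=
\begin{cases}
\ \ \frac12+\big(\frac16+o(1)\big)\Gamma(t),& i=1,\\[1mm]
-\frac12+\big(\frac16+o(1)\big)\Gamma(t),& i=2,\\[1mm]
-\big(\frac13+o(1)\big)\Gamma(t),& i=3.
\end{cases}\tag{11}$$

*Proof.* Let $\psi_i$ be the copy of ψ on $H_i$, extended by zero, and define

$$\xi=\frac{\psi_1-\psi_2}{\sqrt2},\qquad\zeta=\frac{\psi_1+\psi_2-2\psi_3}{\sqrt6}.$$

These vectors are orthonormal and orthogonal to $\mathbf 1$. In $\mathcal G_0$ both are eigenvectors of $F$ with eigenvalue λ, since the contributions of the branches cancel at every shared agent.

In $\mathcal G_1$, the vector ξ is still an eigenvector, because it vanishes on $H_3$. The exchange adds $f_1f_2^\top+f_2f_1^\top$ to $W$, where $f_j=e_{s_j^+}-e_{s_j^-}$ is supported in $H_3$. Since $f_j^\top\zeta=-2\eta/\sqrt6$, one obtains

$$\langle\zeta,F\zeta\rangle=\lambda+\tfrac43\eta^2,\qquad\|F\zeta-\lambda\zeta\|\le|\eta| .$$

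Let $\tilde\lambda$ be the largest eigenvalue of $F$ on the orthogonal complement of $\mathbf 1$ and ξ, with unit eigenvector $\tilde\zeta$. The first relation and $\eta\ne0$ imply $\tilde\lambda>\lambda$. By Lemma 8, the remaining eigenvalues lie in $[-\rho,\rho]$.

Choose the sign of $\tilde\zeta$ so that $\zeta=\alpha\tilde\zeta+\zeta^\perp$, with $\alpha\ge0$ and $\zeta^\perp$ orthogonal to $\tilde\zeta$. The second relation gives

$$\alpha^2(\tilde\lambda-\lambda)^2+(\lambda-\rho)^2\|\zeta^\perp\|^2\le\eta^2 .$$

Since $\lambda-\rho\to x_0-\rho>0$, both $\|\tilde\zeta-\zeta\|$ and $\tilde\lambda-\lambda$ are $O(|\eta|)$.

In either graph, (3) now yields

$$\frac{u_{v_i}(t)-\pi}{(d_r+\beta)\lambda^t}=\xi(v_i)\xi(r_1)+\big(\zeta(v_i)\zeta(r_1)+O(|\eta|)\big)\Gamma(t)+O\big((\rho/\lambda)^t\big).$$

By Lemma 7, both $|\eta|$ and $(\rho/\lambda)^N$ are $o(\psi(r)\psi(v))$. Together with $\Gamma(t)\geq1$, this proves (11). Finally, (3) gives $u_j(t)\le\pi+m\tilde\lambda^N=o(1)$ for all $j$ and all $t\ge N$. ∎

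### C. Action evolution

Let $\mathcal S$ consist of the hubs, all relays adjacent to a hub, the trigger $v_1$, and the relays between $v_1$ and $g$. Then $|\mathcal S|=O(N^8)$, which is at most $n^\varepsilon$ for large $m$.

**Theorem 3.** *Let β > 0 and $0<\tau<\tau_0$ be rational, let $0<\varepsilon\le1$, and let $m$ be sufficiently large. In both the WAL and the UAL setting, system (1) behaves as follows.*

*i) In $\mathcal G_0$, the set of active agents is $\mathcal S$ for all $t\ge2N+3$.*

*ii) For all $t\le N^{m^2}$, the action vector $a(t)$ is the same in $\mathcal G_1$ as in $\mathcal G_0$.*

*iii) In $\mathcal G_1$, one has $a(t)=\mathbf 1$ for all sufficiently large $t$.*

*Proof.* i), ii) Consider all times $t\ge1$ in $\mathcal G_0$, and the times $1\le t\le N^{m^2}$ in $\mathcal G_1$. For these times $\Gamma(t)=1+o(1)$. Hence, when also $t\ge N$, (11) gives

$$\theta_{v_1}(t)<\theta_\infty<\min\{\theta_{v_2}(t),\theta_{v_3}(t)\}. \tag{12}$$

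For $j\in\mathcal S$, let $t_j$ be the distance from $r_1$ to $j$ in the subgraph induced by $\mathcal S\cup\{r_1\}$. Thus $t_{h_i}=2i$, $t_{v_1}=2N+2$ and $\max_j t_j=2N+3$. We show by induction that the active set at time $t$ is $\{j\in\mathcal S:t_j\le t\}$.

Consider first an agent $j\in\mathcal S$. If $t_j>t$, then $p_j(t)=0$, and $j$ is inactive by (2). If $t_j\le t$, there are three cases.

- If $j$ is a relay, then $j$ or one of its neighbors was active at time $t-1$. Hence $p_j(t)\ge\tau_0>\tau$.
- If $j$ is a hub, the channel leading to it from the side of $r_1$ was active. This gives $p_j(t)\ge\nu/(3\nu+6)-o(1)>\tau$ for $h_1$, and $p_j(t)\ge1/3-o(1)>\tau$ for the other hubs.
- If $j=v_1$, its channel to $h_N$ was active. By (10) and (12), $p_j(t)\ge\theta_\infty>\theta_j(t)$.

In each case $j$ is active.

Outside $\mathcal S$, only the following agents can have a positive activity level.

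- The agents of $\mathcal Z$, the agent $o_1$ and the three sources have activity level $o(1)$. By (2), their thresholds are at least $\tau/2$.
- The triggers $v_2$ and $v_3$ have activity level zero for $t\le2N$, and at most $k/(d_v+\gamma)=\theta_\infty$ afterwards. By (12), this is below their thresholds.
- The gate has activity level zero for $t\le2N$, and at most $3\tau/5$ afterwards, when its threshold is $\tau-o(1)$.

All of these agents are inactive, which completes the induction.

iii) Let $\mathcal P$ be the set of agents of $\mathcal G_1$ which are active at all large times. An agent belongs to $\mathcal P$ whenever its neighbors in $\mathcal P$ give it an activity level of at least τ.

The argument which keeps $\mathcal S$ active uses only the first inequality in (12). By (11), this holds for all $t\geq N$, so $\mathcal S\subseteq\mathcal P$. Since $\Gamma(t)\to\infty$, (11) also shows that $\theta_{v_2}(t)<\theta_\infty$ for all large $t$. By (10), $v_2\in\mathcal P$.

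The channels from $v_1$ and $v_2$ then give the gate an activity level $(6/5-o(1))\tau$. Thus the gate belongs to $\mathcal P$, and so do all the relays.

Next consider the layers of each ladder in order. Up to $o(1)$, the relays or the preceding layers provide an activity level of at least

$$\frac1{1+\frac65+\frac13}=\frac{15}{38}\ \text{ in }\mathcal L_0,\qquad
\frac{\frac56}{\frac56+\frac65+\frac13}=\frac{25}{71}\ \text{ in }\mathcal L_1,\dots,\mathcal L_{J-1},\qquad
\frac{\frac56}{\frac56+\frac32}=\frac5{14}\ \text{ in }\mathcal C .$$

These numbers exceed $1/3$, so the three ladders lie in $\mathcal P$. The cliques give every agent of $\mathcal Z$ an activity level $1-o(1)$, and hence $\mathcal Z\subseteq\mathcal P$. Every remaining agent receives an activity level of at least $1/2$ through its anchors. Therefore $\mathcal P$ contains all the agents. ∎

**Corollary 1.** *Let β > 0 be rational and $0<\tau<\tau_0$. In both the WAL and the UAL setting,*

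- *if τ is rational, then $T_n=n^{\Theta(n^2)}$;*
- *if τ is Diophantine, then $T_n=\Theta(n^3\log n)$.*

*Proof.* The upper bounds are given by Theorem 1, and the Diophantine lower bound by Theorem 2. For rational τ, apply Theorem 3 with $\varepsilon=1$. Take $m=\lfloor cn\rfloor$, with $c>0$ small enough for $\mathcal G_1$ to have at most $n$ agents. Then $T(\mathcal G_1)>N^{m^2}=n^{\Omega(n^2)}$. ∎

For example, with β = 1 the worst case is $\Theta(n^3\log n)$ at $\tau=\sqrt2/5$ and $n^{\Theta(n^2)}$ at $\tau=1/4$.

The long delay is not caused by slow consensus. All nontrivial eigenvalues of $F$ in $\mathcal G_1$ have modulus at most $x_0+o(1)$, so the thresholds agree to any inverse polynomial accuracy after $O(\log n)$ steps. Nevertheless, the degrees and the first $N^{m^2}$ action vectors do not reveal whether the action will reach at most $n^\varepsilon$ agents or all of them.

## VI. Conclusions

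For rational β and for rational or Diophantine $\tau<\tau_0$, the worst-case settling time of the model of [12] has been determined. The estimate is sharp up to a constant factor for Diophantine τ, and up to a constant in the exponent for rational τ. The singular conditions which are exceptional on complete and star graphs can be met at every rational parameter pair in this range, by a suitable choice of the graph. They then allow transients longer than those of any model with constant thresholds. The effect relies on an exact tie: by Remark 1, the transient for rational parameters is polynomial whenever no tie is possible.

Some questions remain open. The lower bounds do not cover $\tau\ge\tau_0$, the upper bounds do not cover Liouville values of τ, and irrational β has not been considered. The best constant in the exponent is unknown. It would also be interesting to know whether superexponential transients occur on trees, or on the ego networks simulated in [12], where the radical is adjacent to every other agent.
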